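# How Fast Does Boosting Lose Its Edge? An Exact Characterization in Terms of Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** As AdaBoost runs, the weighted errors of its base classifiers tend to rise toward 1/2. Schapire, Freund, Bartlett and Lee showed that large margins result when this rise is slow, and asked when it is slow. We answer their question for base learners that minimize the weighted error. Up to universal constants, the average rate of the rise is determined by the best margin distribution that any vote can achieve. More precisely, the errors and that distribution satisfy three simple inequalities, and our main theorem is that, asymptotically, they satisfy nothing else: every continuous solution occurs for decision stumps on some training set. This gives exact worst-case guarantees at every learning rate. In particular, coming within $\epsilon$ of the exponential loss of a vote of weight $B$ can take order $B^2/\epsilon^5$ rounds. This is tight, and disproves the $B^2/\epsilon$ conjecture of Mukherjee, Rudin and Schapire.

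## 1 Introduction

The margin explanation of boosting, due to Schapire, Freund, Bartlett and Lee [12], has two parts. The first says that a vote with large margins generalizes well. The second says that AdaBoost [3] produces large margins, provided that the weighted errors $\epsilon_t$ of its base classifiers stay far enough below $1/2$.

The hypothesis of the second part concerns quantities that the algorithm itself generates. AdaBoost makes the base learner's task harder as it goes, so the *edge* $r_t=1-2\epsilon_t$ tends to fall. Schapire et al. left it as an open problem to characterize when it falls slowly [12, Section 3].

The minimax theorem gives a partial answer: no edge is smaller than the best achievable minimum margin [2]. However, one contradictory example makes that margin zero while barely affecting a long initial stretch of the run. An answer must involve the whole margin distribution.

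As an example, take uniform points in the unit square, labeled by their side of the diagonal, and boost decision stumps. No vote has a positive minimum margin. Yet we shall see that $\sum_{s\le t}r_s^2\sim\ln t$, and that this can be read off from the geometry without running the algorithm.

The relevant summary of a learning problem is its *margin profile*
$$M(B)=\sup_f\ \left(-\ln \mathbf E_S\left[e^{-B\,yf(x)}\right]\right),$$
where $f$ ranges over all votes of base classifiers, $yf(x)$ is the margin, and $\mathbf E_S$ is the average over the training set. Our question is which edge sequences can occur together with which profiles.

Three inequalities between them follow from convexity by familiar arguments. Our main result is the converse: for slowly varying edges, in the limit of many rounds, these inequalities are sufficient. Worst-case questions about AdaBoost's progress then reduce to questions about two functions of one variable.

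The idea of the proof is that AdaBoost can be steered by rare examples. A small group of examples is arranged to gain weight just before a chosen round, to correct the edges of all the base classifiers for a short time, and then to fade. One inequality says that the group can fade. Another says that it was initially rare enough not to spoil the best vote. The remaining one says that further rare examples, which keep the best vote from being too good, never attract AdaBoost's attention.

In Section 2, we prove the inequalities and characterize slow decay of the edges. In Section 3, we prove the converse for errors near $1/2$; other errors are treated in Appendix A. In Section 4, we derive exact worst-case rates, and in Section 5 we discuss earlier work.

## 2 Edges as a Function of Margin Distributions

Let $\mathcal H$ be a class of $\{-1,+1\}$-valued classifiers, closed under negation, and let $\mathcal C$ be its convex hull. The supremum defining $M$ is over $\mathcal C$. The function $M$ is concave and nondecreasing, with $0\le M(B)\le B$. Everything in this section also holds with an arbitrary distribution in place of the training set $S$.

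AdaBoost starts with the uniform distribution $D_1$ on $S$. On round $t$, it receives a classifier $h_t\in\mathcal H$ of least error $\epsilon_t$ under $D_t$. We assume that this exists, that $\epsilon_t>0$, and that $\epsilon_1<1/2$. With *learning rate* $\nu\in(0,1]$, the update is
$$\alpha_t=\nu\operatorname{artanh}r_t,\qquad D_{t+1}(i)=D_t(i)e^{-\alpha_ty_ih_t(x_i)}/Z_t,$$
where $Z_t$ normalizes. The original algorithm has $\nu=1$. Write
$$\lambda_t=-\ln Z_t,\qquad \Lambda_t=\sum_{s\le t}\lambda_s,\qquad A_t=\sum_{s\le t}\alpha_s,\qquad F_t=\sum_{s\le t}\alpha_sh_s .$$
The exponential loss $\mathbf E_S[e^{-yF_t(x)}]$ equals $e^{-\Lambda_t}$, and Theorem 5 of [12] takes the form
$$\mathbf P_S\left[yF_t(x)/A_t\le\theta\right]\le e^{\theta A_t-\Lambda_t}. \tag{1}$$
For $\nu=1$ we have $\lambda_t=-\frac12\ln(1-r_t^2)$, so $2\Lambda_t$ is essentially the sum of the squared edges.

### 2.1 Three inequalities

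**Theorem 1** *For all $0\le t\le u$ and $B\ge0$,*
$$\Lambda_t\le M(A_t),\qquad M(B)\le\Lambda_t+r_{t+1}(A_t+B),\qquad \Lambda_u-\Lambda_t\le r_{t+1}(A_u-A_t).$$

**Proof:** The first inequality holds because $F_t\in A_t\mathcal C$. For any function $F$, Jensen's inequality gives
$$-\ln\mathbf E_S\left[e^{-yF}\right]=\Lambda_t-\ln\mathbf E_{D_{t+1}}\left[e^{-y(F-F_t)}\right]\le\Lambda_t+\mathbf E_{D_{t+1}}[y(F-F_t)].$$
Every $h\in\mathcal H$ has $|\mathbf E_{D_{t+1}}[yh]|\le r_{t+1}$. Taking $F\in B\mathcal C$, and then $F=F_u$, gives the other two. ∎

The next bound follows the argument of Mukherjee, Rudin and Schapire [8], with the constants retained and the learning rate included. Throughout, put
$$c=1-\frac\nu2,\qquad p=1+\frac2c=\frac{6-\nu}{2-\nu}.$$

**Theorem 2** *For all $B>0$ and $t\ge0$,*
$$1-\frac{\Lambda_t}{M(B)}\le\min\left\{\left(1+\frac{A_t}{B}\right)^{-c},\ \left(1+\frac{pc\nu\,t\,M(B)}{B^2}\right)^{-1/p}\right\}.$$

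**Proof:** Let $\alpha^*=\operatorname{artanh}r_t$. Then $Z_t=\cosh(\alpha^*-\alpha_t)/\cosh\alpha^*$. By concavity, $\tanh x\ge r_tx/\alpha^*$ on $[0,\alpha^*]$, so
$$\lambda_t=\int_{\alpha^*-\alpha_t}^{\alpha^*}\tanh x\,dx\ \ge\ c\,r_t\alpha_t\ \ge\ c\nu r_t^2 .$$

Let $R_t=M(B)-\Lambda_t$. There is nothing to prove once $R_t\le0$, so suppose $R_{t+1}>0$, and set $x=\lambda_{t+1}/R_t$. Theorem 1 gives $r_{t+1}\ge R_t/(B+A_t)$, and hence $\alpha_{t+1}/(B+A_t)\le x/c$. Since $(1-x)(1+x/c)^c\le1-x^2$, the quantity $R_t(B+A_t)^c$ does not increase. This is the first bound.

It follows that
$$\lambda_{t+1}\ge \frac{c\nu R_t^2}{(B+A_t)^2}\ge\frac{c\nu R_t^{p+1}}{B^2R_0^{p-1}}.$$
By convexity, $R_{t+1}^{-p}\ge R_t^{-p}+pc\nu/(B^2R_0^{p-1})$. Summing gives the second bound. ∎

### 2.2 When the errors increase slowly

Let $\theta_t$ be the largest $\theta$ for which
$$\inf_{f\in\mathcal C}\mathbf E_S\left[e^{t\theta(\theta-yf(x))}\right]\le1.$$
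Equivalently, $\theta_t$ is the positive solution of $M(t\theta)=t\theta^2$. It is the best achievable margin when shortfalls are penalized exponentially rather than forbidden. It depends only on $S$, $\mathcal H$ and $t$.

**Corollary 3** *Let $\nu=1$. Then $\Lambda_t\ge0.22\,t\theta_t^2$. If $\epsilon_1,\dots,\epsilon_t\ge0.02$, then also $\Lambda_t\le3\,t\theta_t^2$.*

**Proof:** Theorem 2 with $B=t\theta_t$ gives the lower bound with constant $1-(7/2)^{-1/5}>0.22$.

For the upper bound, $\lambda_s=\ln\cosh\alpha_s$. The ratio $\alpha^2/\ln\cosh\alpha$ increases with $\alpha$ and is below 3 at $\alpha=\ln7$, so $A_t^2\le3t\Lambda_t$. By Theorem 1 and concavity,
$$\Lambda_t\le M(A_t)\le\theta_t\max\{A_t,\,t\theta_t\},$$
and the bound follows. ∎

Thus the root-mean-square edge over the first $t$ rounds is within constant factors of $\theta_t$. *The errors increase slowly, on average, if and only if $\theta_t$ decreases slowly.* For instance, for $0\le\beta<1/2$, that average has order $t^{-\beta}$ if and only if $M(B)$ has order $B^{(1-2\beta)/(1-\beta)}$.

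At the borderline $\beta=1/2$ we also get the leading constant. Suppose $M(B)\sim K\ln B$. Theorem 2 with $B=\sqrt t$ gives $\Lambda_t\ge(K/2-o(1))\ln t$. Conversely, $\alpha_s=\lambda_s+\ln(1+r_s)$ gives $A_t\le\Lambda_t+\sqrt{2t\Lambda_t}$. Together with $\Lambda_t\le M(A_t)$, this yields $\Lambda_t\sim(K/2)\ln t$.

In the example of the introduction, $K=1$. The function $x_1-x_2$ is a uniform limit of votes of stumps, and has loss at most $2/B$. In the other direction, every vote has the form $f_1(x_1)+f_2(x_2)$, where $w=f_1-f_2$ has total variation at most 2. Pairing each point with its reflection shows that the loss is at least $\mathbf E[e^{-B|w(x_1)-w(x_2)|/2}]$. Restricting to $n=\lceil B\rceil$ equal squares along the diagonal and applying Jensen's inequality bounds this below by $1/(en)$.

## 3 The Inequalities Are Complete

Consider runs of $T$ rounds with edges of order $1/\sqrt T$. This is the scale on which the bound (1) passes from trivial to small.

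An *edge curve* is a continuous function $g:[0,1]\to(0,\infty)$. With it we associate
$$a(s)=\nu\int_0^sg,\qquad \ell(s)=c\nu\int_0^sg^2 .$$
A *profile* is a continuous, concave, nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. We call $(g,\phi)$ *attainable* if, for a sequence of $T$ tending to infinity, there are training sets and base classes for which
$$\max_{t\le T}\left|\sqrt T\,r_t-g(t/T)\right|\to0\qquad\text{and}\qquad M(b\sqrt T)\to\phi(b)\ \text{ for every }b\ge0 .$$

**Theorem 4** *Fix $\nu\in(0,1]$. An edge curve $g$ and a profile $\phi$ are attainable if and only if, for all $0\le s\le u\le1$ and $b\ge0$,*
$$\ell(s)\le\phi(a(s)),\qquad \phi(b)\le\ell(s)+g(s)(a(s)+b),\qquad \ell(u)-\ell(s)\le g(s)(a(u)-a(s)). \tag{2}$$
*They can then be attained by decision stumps on at most $T^3$ binary features and $T^{13}$ examples, with a unique best stump on each of the $T$ rounds.*

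For small edges, $\alpha_t=\nu r_t+O(r_t^3)$ and $\lambda_t=c\nu r_t^2+O(r_t^4)$. Necessity therefore follows from Theorem 1 and the monotonicity of $M$. The rest of this section proves sufficiency.

### 3.1 Making room

Fix $\zeta>0$ and a finite set $\mathcal B$ of positive numbers. Replace $g$ by $\tilde g=g+\zeta$, with integrals $\tilde a$ and $\tilde\ell$. On any interval $[s,u]$, the Cauchy–Schwarz inequality and (2) give
$$\frac{\int g\tilde g}{\int\tilde g}\le\frac{\int g^2}{\int g}\le\frac{g(s)}c.$$
Hence $\tilde\ell(u)-\tilde\ell(s)\le(g(s)+c\zeta)(\tilde a(u)-\tilde a(s))$.

Put $\sigma=(1-c)\zeta$ and $\xi=\tilde\ell(1)-\ell(1)$. Both are positive and tend to zero with $\zeta$. Dropping the tildes, we have
$$\ell(s)\le\phi(a(s))+\xi, \tag{3}$$
$$\phi(b)\le\ell(s)+(g(s)-\sigma)(a(s)+b), \tag{4}$$
$$\ell(u)-\ell(s)\le(g(s)-\sigma)(a(u)-a(s)). \tag{5}$$
We will realize the new edge curve in such a way that
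$$\phi(b)-o(1)\le M(b\sqrt T)\le\phi(b)+2\xi+b\sigma+o(1)\qquad(b\in\mathcal B). \tag{6}$$
The theorem then follows by a diagonal argument, letting $\zeta\to0$ and letting $\mathcal B$ increase to a dense set.

Choose $\rho\in(0,1)$ with $(1-\rho)\max g\le\sigma/3$. Then choose $J$ so large that, on intervals of length $4/J$, the function $g$ varies by at most
$$\min\left\{\sigma/3,\ \tfrac12\nu\rho(1-\rho)\min g\right\}. \tag{7}$$
These parameters stay fixed as $T\to\infty$ through multiples of $J$. All error terms are uniform over rounds and coordinates. Set
$$\delta=T^{-1/2},\qquad\omega=(\ln T)^{-1/2},\qquad r_t=\delta g(t/T),\qquad\tau_t=\tanh(\nu\operatorname{artanh}r_t).$$

We describe an example by a vector $z$ of signs, recording which base classifiers are correct on it. There are *path coordinates* $z_1,\dots,z_T$, which AdaBoost is to select in order. For each $b\in\mathcal B$, there are also $T^2$ *comparison coordinates*, whose average will be a nearly optimal vote of weight $b\sqrt T$.

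We first construct a distribution $P$ of such vectors. For now, $D_t$ denotes $P$ reweighted by $\prod_{u<t}(1-\tau_uz_u)$ and normalized. This is AdaBoost's distribution if the earlier rounds go as intended. The distribution $P$ is a mixture of a *bulk*, of mass $1-\omega$, and finitely many *rare components*.

### 3.2 The bulk

Reweighting a sign of mean $r_u$ by $1-\tau_uz_u$ changes its mean to
$$r'_u=\frac{r_u-\tau_u}{1-\tau_ur_u}=(1-\nu+o(1))r_u.$$
In the bulk, the path coordinates form the Markov chain with
$$\mathbf E[z_1]=r_1,\qquad \mathbf E[z_{u+1}\mid z_u]=r_{u+1}-\rho(z_u-r'_u). \tag{8}$$
These means lie in $(-1,1)$ for large $T$. The comparison coordinates are independent of the chain and of one another. Those belonging to $b$ have mean $\delta\phi(b)/b$.

**Lemma 5** *Let $e_u$ be the mean of $z_u$ under $D_t$, conditioned on the bulk. Then $e_t=r_t$, and*

*(i) $|e_u|\le(1-\nu\rho(1-\rho))r_u+o(\delta)$ for $u\ne t$;*

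*(ii) $|e_u-cr_u|\le\delta\sigma/3+o(\delta)$ for $|u-t|\ge\sqrt T$.*

*If the chain is instead started with mean $cr_1$ and is not reweighted, then (ii) holds for every $u$.*

**Proof:** Reweighting coordinates before $t$ does not alter the transitions from $z_{t-1}$ onward. So $e_t=r_t$ follows from (8) by induction. Define $d_u$ by $e_u=r_u-d_u(r_u-r'_u)$. Then $d_t=0$, and (8) gives
$$d_{u+1}=(\rho+o(1))(1-d_u)\qquad(u\ge t). \tag{9}$$

For $u<t$, the Markov property shows that the law of $z_u$ given $z_{u+1}$ is the same under $D_t$ as under $D_{u+1}$. Under the latter, the two signs have means $r'_u$ and $r_{u+1}$, and covariance $-\rho(1-r_u'^2)$. Thus
$$\mathbf E[z_u\mid z_{u+1}]=r'_u-\rho_u(z_{u+1}-r_{u+1}),\qquad \rho_u=\rho\,\frac{1-r_u'^2}{1-r_{u+1}^2},$$
and so
$$d_u=1-(\rho_u+o(1))d_{u+1}\qquad(u<t). \tag{10}$$

Here $\rho_u=\rho+o(1)$. Both recursions are contractions, so their error terms accumulate to $o(1)$. Apart from these errors, (9) stays in $[\rho(1-\rho),\rho]$ and converges geometrically to $\rho/(1+\rho)$, while (10) stays in $[1-\rho,1]$ and converges geometrically to $1/(1+\rho)$.

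The ranges give (i). Both limits are within $(1-\rho)/2$ of $1/2$, which gives (ii). Finally, starting (9) from $1/2+o(1)$ keeps it within $1-\rho+o(1)$ of $1/2$ throughout. ∎

### 3.3 The rare components

There are two kinds of rare component. Each has a slope $q$ and a function $\psi\ge0$ measuring how far its weight is suppressed at each time.

**Steering components.** For $j=0,\dots,J$, let $\chi_j(s)=\max\{0,1-|Js-j|\}$. These functions sum to one on $[0,1]$. Let
$$I_j=[s_j^-,s_j^+]=\left[\tfrac{j-2}J,\tfrac{j+2}J\right]\cap[0,1],\qquad q_j=\max_{I_j}g-\sigma,$$
and define
$$\psi_j(s)=\begin{cases}q_j(a(s_j^-)-a(s))+\ell(s_j^-)-\ell(s)&\text{if }s<s_j^-,\\ 0&\text{if }s\in I_j,\\ q_j(a(s)-a(s_j^+))-\ell(s)+\ell(s_j^+)&\text{if }s>s_j^+.\end{cases}$$
By (5), $\psi_j\ge0$. Put $v_j=(\chi_j+\sqrt\omega)e^{-\psi_j/\omega}$.

**Limiting components.** For $b\in\mathcal B$, let $q_b\ge0$ be the slope of a supporting line to $\phi$ at $b$, and define
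$$\psi_b(s)=2\xi+\phi(b)+q_b(a(s)-b)-\ell(s).$$
By concavity and (3), $\psi_b\ge\xi$. Put $v_b=e^{-\psi_b/\omega}$.

Let $k$ range over components of both kinds. Inequality (4) at $s_j^-$, for the first kind, and concavity, for the second, give
$$\psi_k(0)+q_kb\ge\phi(b)\qquad\text{for all }b\ge0. \tag{11}$$

We want component $k$ to have mass $W_k(t/T)$ under $D_{t+1}$, where
$$W_k=\omega v_k/V,\qquad V=\sum_kv_k.$$
To arrange this, make all its coordinates independent, and give $z_u$ the mean $\mu_{k,u}$ determined by
$$\frac{1-\tau_u\mu_{k,u}}{1-\tau_ur_u}=\frac{W_k(u/T)}{W_k((u-1)/T)}. \tag{12}$$
Give the comparison coordinates belonging to $b$ the mean $(\delta/\omega)(q_k-\phi(b)/b)$. The mass of the component under $P$ is $W_k(0)$.

We now estimate $\mu_{k,u}$. Since $\psi_j=0$ wherever $\chi_j>0$,
$$V=1+\sqrt\omega\sum_je^{-\psi_j/\omega}+\sum_be^{-\psi_b/\omega}.$$
So $V=1+O(\sqrt\omega)$ and $V'=O(\omega^{-1/2})$. Between multiples of $1/J$, it follows that $(\ln W_k)'=-(\psi_k'+o(1))/\omega$. We substitute this in (12), using $a'=\nu g$, $\ell'=c\nu g^2$ and $\tau_u\sim\nu r_u$. Up to $o(\delta)$, we get
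$$\omega\mu_{k,u}=\begin{cases}-\delta q_k-cr_u&\text{for a steering component, before }I_k,\\ 0&\text{for a steering component, within }I_k,\\ \delta q_k-cr_u&\text{for a steering component, after }I_k,\\ \delta q_k-cr_u&\text{for a limiting component.}\end{cases} \tag{13}$$
Here round $u$ is identified with the interval $[(u-1)/T,u/T]$. In particular, all the means are $O(\delta/\omega)=o(1)$, so $P$ is well defined.

### 3.4 AdaBoost follows the path

Suppose the components have their intended masses under $D_t$, and multiply by $(1-\tau_tz_t)/(1-\tau_tr_t)$. The bulk keeps its mass, because $e_t=r_t$. By (12), each rare component receives its next intended mass. The total is again one, which says exactly that
$$\mathbf E_{D_t}[z_t]=r_t .$$
By induction, this holds on every round.

It remains to check that every other coordinate has a smaller edge in absolute value. Let $s=(t-1)/T$. We have $W_j(s)=\omega(\chi_j(s)+o(1))$ and $W_b(s)=o(\omega)$. Reweighting changes each mean within a rare component by only $O(\delta)$. Therefore
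$$\mathbf E_{D_t}[z_u]=\sum_j\chi_j(s)\,(e_u+\omega\mu_{j,u})+o(\delta).$$

Fix $u\neq t$ and a $j$ with $\chi_j(s)>0$. If round $u$ lies within $I_j$, then (13), Lemma 5(i) and (7) give
$$|e_u+\omega\mu_{j,u}|\le r_t-\tfrac12\delta\nu\rho(1-\rho)\min g+o(\delta).$$
Otherwise $|u-t|\ge T/J-1$, and (13), Lemma 5(ii) and (7) give
$$|e_u+\omega\mu_{j,u}|\le\delta q_j+\delta\sigma/3+o(\delta)\le r_t-\delta\sigma/3+o(\delta).$$
Likewise, every comparison coordinate has mean $\delta\sum_j\chi_j(s)q_j+o(\delta)$, which is positive and at most $r_t-2\delta\sigma/3+o(\delta)$.

So $z_t$ beats every other coordinate, and every negated coordinate, by a fixed positive multiple of $\delta$.

### 3.5 The margin profile

Fix $b\in\mathcal B$ and let $B=b/\delta$.

For the lower bound in (6), take the average of the $T^2$ comparison coordinates belonging to $b$. In a component where these have mean $\mu$, Hoeffding's lemma bounds the loss at weight $B$ by $\exp(-B\mu+b^2/(2T))$. The bulk therefore contributes at most $e^{-\phi(b)}+o(1)$. Rare component $k$ contributes at most
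$$O(\omega)\exp\left(-\frac{\psi_k(0)+q_kb-\phi(b)}{\omega}\right),$$
which is $O(\omega)$ by (11).

For the upper bound, we exhibit a distribution $Q$ on which no classifier has much edge. Give mass $\omega$ to limiting component $b$, and mass $1-\omega$ to the bulk with its chain started at mean $cr_1$. By Lemma 5, (13) and the choice of the comparison means, every coordinate has mean at most $\delta(q_b+\sigma)$ in absolute value under $Q$, for large $T$.

Regarding the name of the component as part of the example, the relative entropy of $Q$ is
$$\mathrm{KL}(Q\|P)=O(\delta^2)+\omega\ln\frac{\omega}{W_b(0)}=\psi_b(0)+o(1).$$
For every vote $f$, Jensen's inequality now gives
$$-\ln\mathbf E_P\left[e^{-Byf}\right]\le\mathrm{KL}(Q\|P)+B\,\mathbf E_Q[yf]\le\phi(b)+2\xi+b\sigma+o(1). \tag{14}$$
This proves (6) for $P$.

### 3.6 A training set of polynomial size

Draw $T^{12}$ vectors independently from $P$. Let $w_t=dD_t/dP$ and $\eta=dQ/dP$. Consider the following $O(T^3)$ functions: the $w_t$ and $\eta$, their products with each coordinate, $\eta\ln\eta$, and the losses of the comparison votes.

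Each has second moment $e^{O(1/\omega)}=T^{o(1)}$. For those involving $\eta$, this holds because $\eta\le e^{O(1/\omega)}$. For the losses, it follows from Hoeffding's lemma.

For $w_t$, use $w_t\le O(1)\exp(-\sum_{u<t}\tau_uz_u)$, and apply Hoeffding's lemma in the rare components. In the bulk, (8) gives
$$z_u-\mathbf E[z_u]=\sum_{v\le u}(-\rho)^{u-v}\Delta_v$$
for martingale differences with $|\Delta_v|\le2$. The exponent is thus $O(1)$ plus a martingale with at most $T$ increments of size $O(\delta)$. Applying the lemma conditionally bounds its exponential moments by constants.

By Chebyshev's inequality and the union bound, some sample reproduces the expectations of all these functions to within $T^{-4}$. Fix such a sample.

To keep the sampling errors from accumulating, add $T^{11}$ extra vectors. In each, make every family of comparison coordinates as balanced as possible. We choose their path coordinates one round at a time, maintaining two properties:

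- AdaBoost selects $z_u$ on round $u$, with edge within $6T^{-12}$ of $r_u$.
- The weights of the extra vectors are within a factor of 2 of one another.

Suppose these hold before round $t$. A sampled vector then has weight
$$\frac{w_t(z)\,(1+O(T^{-11}))}{T^{12}+T^{11}}.$$
So the sampled vectors contribute $O(T^{-4})$ to the weighted sum of $z_t-r_t$. The extra vectors have total weight $(1+o(1))/T$, and each has weight at most $3T^{-12}$.

Give $z_t=+1$ to the $n$ heaviest extra vectors and $z_t=-1$ to the rest. As $n$ varies, the weighted sum of $z_t-r_t$ passes from negative to positive in steps of at most $6T^{-12}$. Some $n$ therefore gives the required edge. The heavier weights then fall relative to the lighter ones by a factor $1+O(\delta)$, which preserves the second property. All other edges are within $O(1/T)=o(\delta)$ of those in Section 3.4, however the remaining signs are chosen. So AdaBoost does select $z_t$.

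The losses of the comparison votes change by $o(1)$. Normalizing $\eta$ over the sampled vectors gives a distribution whose edges differ from those of $Q$ by $O(T^{-4})$, and whose relative entropy differs by $o(1)$. Hence (6) still holds.

Finally, turn each vector $z$ into the two examples $(x,y)=(z,+1)$ and $(-z,-1)$. The stump $x\mapsto x_i$ has $yx_i=z_i$ on both. Constant classifiers have zero edge throughout and cannot lower the loss. This completes the proof of Theorem 4. ∎

## 4 Exact Worst-case Rates

Theorem 4 lets us obtain extremal training sets by solving a differential equation.

**Corollary 6** *Fix $\nu\in(0,1]$, $R>0$ and $b>0$, and let $B=b\sqrt T$. There are training sets as in Theorem 4 for which $M(B)\to R$ and both bounds of Theorem 2 become equalities in the limit, at $t=T$.*

**Proof:** Take $\phi(x)=R\min\{x/b,1\}$ and
$$R(s)=R\left(1+\frac{pc\nu Rs}{b^2}\right)^{-1/p},\qquad g(s)=\frac Rb\left(\frac{R(s)}R\right)^{1+1/c}.$$
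Differentiation verifies that
$$\ell(s)=R-R(s),\qquad a(s)+b=b\left(\frac R{R(s)}\right)^{1/c}.$$
These are the two equalities, so we need only check (2).

Since $g$ decreases, $\ell(u)-\ell(s)\le c\,g(s)(a(u)-a(s))$. This gives the third inequality. With $s=0$ and $\ell\le R$, it also gives the first. The second holds at argument $0$, and holds with equality at argument $b$, because $g(s)(a(s)+b)=R(s)$. By the form of $\phi$, it holds everywhere. ∎

**The number of rounds.** How long can AdaBoost take to come within $\epsilon\le1/6$ of the least loss $e^{-M(B)}$ available at weight $B$?

Put $x=pc\nu t/B^2$ and suppose $x\ge1$. When the excess loss is positive, it is at most $(M(B)-\Lambda_t)e^{-\Lambda_t}$. If $M(B)\le1$, Theorem 2 bounds this by $x^{-1/p}$. Otherwise that theorem gives $\Lambda_t\ge M(B)/8$, and the excess is at most $M(B)e^{-M(B)/8}x^{-1/p}\le3x^{-1/p}$.

Conversely, apply Corollary 6 with $R=1$, choosing $b$ so that $R(1)=3\epsilon$. The excess after $T$ rounds eventually exceeds $\epsilon$. So the number of rounds is at most of order
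$$\frac{B^2}{\nu}\,\epsilon^{-(6-\nu)/(2-\nu)},$$
rounded up. For each $\epsilon$ and $\nu$, this order is attained for arbitrarily large $B$, with absolute constants in both directions.

For ordinary AdaBoost the exponent is exactly 5. Smaller learning rates move it toward 3, and no learning rate in $(0,1]$ does better.

**The quality of the margins.** We can also compare AdaBoost with the best vote of the same weight. Theorem 2 with $B=A_t$ gives
$$\Lambda_t\ge(1-2^{-c})\,M(A_t).$$
Choosing $b$ in Corollary 6 so that $a(1)=b$ shows that this constant is optimal. It is about $0.293$ for $\nu=1$, and tends to $1/2$ as $\nu\to0$. Thus even arbitrarily small steps guarantee only the square root of the best exponential loss at the current weight.

## 5 Relation to Earlier Work

The closest work is that of Mukherjee, Rudin and Schapire [8]. They proved that $13B^6/\epsilon^5$ rounds suffice and conjectured that $O(B^2/\epsilon)$ do, with an absolute constant. The middle inequality of Theorem 1 and the method of Theorem 2 are essentially theirs. Section 4 shows that their exponent 5 is correct and that the conjecture fails. Their $C/\epsilon$ bound, like the rates of Telgarsky [14], has a constant depending on the training set, so it does not conflict with ours.

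Rätsch and Warmuth [9] and Rudin, Schapire and Daubechies [11] related edges to the limiting minimum margin. The latter also constructed runs whose edges lie in a prescribed narrow interval, using a base learner that may return suboptimal classifiers. Theorem 4 prescribes the whole curve together with the margin profile, and leaves the base learner no choice. Recent results on AdaBoost's generalization error [6] and its failure to cycle [15] address different questions.

For squared loss, the analogue of Theorem 2 goes back to DeVore and Temlyakov [1]. Its exponent is not optimal there; the sharp one was determined by Klusowski and Siegel [7]. Our result shows that no such improvement is possible for the exponential loss. Rosset, Zhu and Hastie [10] related boosting with small steps to the $\ell_1$-constrained optimum, and the two are known to differ in general [5]. Section 4 gives the exact worst-case gap in the logarithm of the loss.

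The idea that the convexity inequalities along a run may be sufficient as well as necessary appears in the interpolation theorems of Taylor, Hendrickx and Glineur [13]. Prescribing an entire convergence curve follows Greenbaum, Pták and Strakoš [4]. Those constructions do not apply here, since our objective must be an average of exponentials of signs, and the step sizes are dictated by the edges.

## 6 Open Problems

The exact characterization is asymptotic and concerns edges that vary slowly from round to round. For rapidly oscillating edges, Section 2 still applies, but we do not know all the constraints. We have also assumed that the base learner minimizes the weighted error, which heuristics such as C4.5 do not.

Our training sets have polynomial size, but they are much larger than the number of rounds. It would be interesting to know what further inequalities hold when the two are comparable, or when the base class has fixed VC-dimension.

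## References

[1] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187, 1996.

[2] Y. Freund and R. E. Schapire. Game theory, on-line prediction and boosting. In *Proceedings of COLT*, pages 325–332, 1996.

[3] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[4] A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17:465–469, 1996.

[5] T. Hastie, J. Taylor, R. Tibshirani, and G. Walther. Forward stagewise regression and the monotone lasso. *Electronic Journal of Statistics*, 1:1–29, 2007.

[6] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[7] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

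[8] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14:2315–2347, 2013.

[9] G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

[10] S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research*, 5:941–973, 2004.

[11] C. Rudin, R. E. Schapire, and I. Daubechies. Analysis of boosting algorithms using the smooth margin function. *Annals of Statistics*, 35:2723–2768, 2007.

[12] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

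[14] M. Telgarsky. A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13:561–606, 2012.

[15] E. Y. Wang. Resolving AdaBoost cycling with LLMs: A computer-assisted counterexample. arXiv:2604.07055, 2026.

## A Errors Bounded Away from One Half

In this appendix, we show that the same inequalities are complete when the edges do not shrink with $T$. Write $\alpha(r)$ and $\lambda(r)$ for the values of $\alpha_t$ and $\lambda_t$ at edge $r$.

**Theorem 7** *Let $g:[0,1]\to(0,1)$ be continuous, let $\phi$ be a profile, and put $a(s)=\int_0^s\alpha(g)$ and $\ell(s)=\int_0^s\lambda(g)$. Then (2) holds if and only if, for a sequence of $T$ tending to infinity, there are finite training sets and base classes with*
$$\max_{t\le T}|r_t-g(t/T)|\to0\qquad\text{and}\qquad M(bT)/T\to\phi(b)\ \text{ for every }b\ge0.$$

**Proof:** Necessity again follows from Theorem 1. For sufficiency, we first obtain (3)–(5) by a small perturbation.

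The function
$$g(s)-\frac{\ell(u)-\ell(s)}{a(u)-a(s)}$$
extends continuously to $u=s$, where it is positive because $\lambda(r)<r\alpha(r)$. So it is bounded away from zero when $u-s$ is small. Adding $\zeta e^{-Ls}$ to $g(s)$, for small $\zeta$, increases the slack in the third inequality of (2) by at least
$$\zeta e^{-Ls}\left(c_1(u-s)-c_2/L\right),$$
where $c_1,c_2>0$ depend only on $g$ and $\nu$. For large fixed $L$ and small $\zeta$, the first displayed function thus becomes positive everywhere. After a close piecewise linear approximation, (3)–(5) hold with arbitrarily small $\sigma,\xi>0$.

Set $r_t=g(t/T)$ and $\rho=(1-\max g^2)/2$. For large $J$, define $\omega$, $\tau_t$, $\chi_j$, $q_k$ and $\psi_k$ as before, now taking $I_j$ to be the support of $\chi_j$. There is no bulk.

A *balanced sequence* of mean $q$ is
$$z_u=2\left(\lfloor u\pi+U\rfloor-\lfloor(u-1)\pi+U\rfloor\right)-1,\qquad \pi=(1+q)/2,$$
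with $U$ uniform on $[0,1]$. Each term has mean $q$, and the partial sums of $z_u-q$ are bounded. Since $g$ is Lipschitz, summation by parts gives $\sum\alpha_uz_u=q\sum\alpha_u+O(1)$ over every interval of rounds.

In limiting component $b$, the path coordinates are balanced with mean $q_b\le g(0)<1$. Give it initial mass $e^{-T\psi_b(0)}$. Its mass at time $s$ is then $e^{-T\psi_b(s)+O(1)}$, which is negligible.

Steering component $j$ has independent parts before, within and after $I_j$. The last is balanced with mean $q_j$. The first has the law that becomes balanced with mean $-q_j$ once all its coordinates have been reweighted. Prescribe mass $\omega$ at each endpoint of $I_j$ where $\chi_j$ vanishes. Outside $I_j$, the mass is then $\omega e^{-T\psi_j(s)+O(1)}=O(\omega)$.

At each time, divide the remaining mass among the components with $\chi_j>0$, in proportion to $\chi_j+\omega$. Within $I_j$, consecutive masses have ratio $1+o(1)$, so (12) prescribes $\mu_{j,u}=r_u+o(1)$. For the middle part, use the chain (8) with $\mu_{j,u}$ in place of $r_u$, keeping the same $\tau_u$. As in Section 3.4, the edge of $z_t$ on round $t$ is exactly $r_t$.

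Recursions (9) and (10) still hold, now with $\rho_u\le1/2+o(1)$. Hence every other coordinate $z_u$ of the middle part has absolute mean below $r_u$ by a positive constant independent of $J$. Coordinates in the other two parts have mean $\pm q_j$. Give the comparison coordinates independent signs of mean $q_k$ in each component $k$. Components with $\chi_j>0$ carry all but $O(\omega)$ of the mass, so for large $J$ and $T$ the unique best choice is $z_t$.

By Hoeffding's lemma and (11), the comparison vote of weight $bT$ has loss $O(e^{-T\phi(b)})$. The first inequality of (14), with $Q$ equal to limiting component $b$, gives $M(bT)\le T(\phi(b)+2\xi)$.

The distribution has finite support and all of AdaBoost's choices are strict. We may therefore approximate its probabilities by rationals and repeat examples to obtain a training set. The diagonal argument of Section 3.1 finishes the proof. ∎
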